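# How Many Decoding Orders Does Topological Interference Management with Decoded Message Passing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In topological interference management with decoded message passing (TIM-MP), a round is a block of channel uses with one decoding order. The optimal symmetric degrees of freedom (DoF) allow time sharing among arbitrarily many rounds. We study the worst-case cost of using only $r$ rounds in $K$-user networks with constant channels, allowing arbitrary codes in each round. A single round loses a factor $(\ln K)^{2-o(1)}$ in the worst case. For $\ln^3K\le r\le K$ the worst-case loss is $\Theta(\ln K/\ln r)$, so $K^{\Omega(1)}$ decoding orders are needed to guarantee any fixed fraction of the optimum. When the benchmark is orthogonal access, we obtain the exact leading constants. Over all topologies in which orthogonal access achieves a fixed DoF $d\in(0,1)$, the DoF that can be guaranteed with $r=o(\ln K)$ rounds is $(1+o(1))\max\{1,r/2\}\ln\frac1{1-d}/\ln K$. The number of rounds needed to guarantee a fixed DoF $\alpha\in(0,d)$ is $(1+o(1))\ln K/E(d,\alpha)$, where $E$ is an explicit relative entropy. The converses rest on a construction that turns families of convex sets into network topologies.

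## I. Introduction

Topological interference management (TIM) asks what a partially connected network can achieve when its transmitters know only the connectivity [2]. Building on cellular interference alignment [3], Yi and Caire [1] let each receiver pass its decoded message to the receivers that decode later. In this TIM-MP problem, any set of users that is acyclic in the conflict digraph can be served in one time slot. Scheduling such sets is called orthogonal access.

Two policies are defined in [1]. Single-round message passing fixes one decoding order. Multiple-round message passing time-shares among several. The corresponding inner bounds on the symmetric DoF are $1/\chi_A$ and $1/\chi_{A,f}$, where $\chi_A$ and $\chi_{A,f}$ are the dichromatic and fractional dichromatic numbers [1, Lemmas 1 and 2]. The optimality theorems of [1] use the second policy, with no limit on the number of rounds.

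Each new order changes the flow of messages on the backhaul, so it is natural to ask how many orders are needed. On a directed cycle, multiple rounds gain a factor below two [1, Corollaries 2 and 3]. No general comparison is given in [1]. A gap between $\chi_A$ and $\chi_{A,f}$ does not settle the matter, because a single round may itself use fractional scheduling, interference alignment or nonlinear codes. For example, Kneser graphs have a large gap, but when all interference is mutual, one order already achieves $1/\chi_{A,f}$.

The closest earlier work is in graph theory. Aboulker, Aubian, Charbit and Lopes [4] study the clique number of a digraph, a notion they trace to I. Kim's thesis. Its reciprocal bounds the single-round DoF from above. Their argument for iterated directed triangles [4, Lemma 3.8], applied to longer cycles, gives a multiple-round gain of $\Omega(\ln K/\ln\ln K)$. We know of no larger gain in the literature. Aboulker et al. [5] bound this clique number from below by decomposing a digraph into partial orders, and we use their idea in one step.

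Our contributions are as follows.

1. In Section III, we construct topologies from families of convex sets. In most parts of such a topology, any code with one decoding order obeys the constraints of a schedule that gives each user one slot. The users of a slot must have convex sets with a common point (Theorem 1).
2. In Section IV, we fix $d\in(0,1)$ and consider all topologies with $1/\chi_{A,f}\ge d$. We find the DoF that $r=o(\ln K)$ rounds can guarantee (Theorem 2), and the number of rounds needed for a fixed DoF below $d$ (Theorem 3), each to within a factor $1+o(1)$. In the worst case over this class, no single-round code asymptotically improves on the bound $1/\chi_A$ of [1].
3. In Section V, we compare $r$ rounds with the information-theoretic optimum. The largest gain of unrestricted message passing is $(\ln K)^{2-o(1)}$ over one round, and $\Theta(\ln K/\ln r)$ over $r$ rounds when $\ln^3K\le r\le K$ (Theorem 4).

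**Notations:** We write $[n]=\{1,\dots,n\}$, and $\operatorname{conv}T$ for the convex hull of $T$. For a vector $f$ and an index set $Q$, $f(Q)=\sum_{v\in Q}f_v$. The letters $c$ and $C$ denote positive constants. Standard tools are stated in Appendix A.

## II. System Model

### A. Channel Model

A topology is a conflict digraph $\mathcal D=(\mathcal V,\mathcal A)$ on $K$ users. An arc $(u,v)$ means that transmitter $u$ interferes at receiver $v$. Receiver $v$ observes

$$Y_v=h_{vv}X_v+\sum_{u:(u,v)\in\mathcal A}h_{vu}X_u+Z_v ,$$

with power constraint $P$ and unit-variance Gaussian noise. We use the constant-channel version of TIM, as in [2]. The coefficients do not change during a codeword and are known only to the receivers. A code must work for all coefficients with magnitudes in a fixed range, say $[1,2]$.

### B. Problem Statement

Under a decoding order $\pi$, each receiver knows the messages decoded before its own. We take $\pi$ to be a total order, since extending a partial order can only help. Let $\mathcal R^\pi$ be the set of rate tuples achievable under $\pi$ by arbitrary codes.

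**Definition 1.** The *$r$-round symmetric DoF* is $d_r(\mathcal D)=\limsup_{P\to\infty}\sup R/\log P$. The supremum is over all $R$ such that $(R,\dots,R)$ is a convex combination of at most $r$ points of $\bigcup_\pi\mathcal R^\pi$.

Thus $d_1$ is the single-round DoF of [1]. The multiple-round optimum $d_{\rm sym}$ of [1] equals $d_{K+1}$, by Carathéodory's theorem.

A *single-round DoF tuple* is a limit of tuples in some $\mathcal R^\pi$, divided by $\log P$. Along a suitable sequence of powers, $d_r$ is attained by time fractions $\lambda_\rho$ and single-round DoF tuples $f^\rho$, $\rho\in[r]$:

$$\sum_\rho\lambda_\rho f^\rho_v\ge d_r\qquad\text{for all }v. \tag{1}$$

Whenever we combine tuples, they are attained along a common sequence of powers.

Put $d_{\rm OA}=1/\chi_{A,f}$. Then $d_{\rm OA}\ge d$ exactly when some random acyclic set contains each user with probability at least $d$. We study

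$$\Phi_r(K,d)=\min_{\mathcal D:\,d_{\rm OA}(\mathcal D)\ge d}d_r(\mathcal D),\qquad \Psi_r(K)=\max_{\mathcal D}\frac{d_{\rm sym}(\mathcal D)}{d_r(\mathcal D)},$$

where $\mathcal D$ ranges over $K$-user topologies. Adding isolated users changes none of these DoF values, so it suffices to construct examples with at most $K$ users.

### C. Two Basic Facts

Different orders can share a round if no user takes part in more than one of them.

**Lemma 1 (Merging).** *Let $f^1,\dots,f^h$ be single-round DoF tuples, let $S_1,\dots,S_h$ be disjoint sets of users, and let $\ell_j\ge0$ have sum at most $1$. Then one round can give DoF $\ell_jf^j_v$ to every $v\in S_j$, for all $j$.*

**Definition 2.** A set of users is a *backward clique* for $\pi$ if each member interferes with every member decoded before it. A nonnegative vector $f$ is *admissible* for $\pi$ if $f(Q)\le1$ for all backward cliques $Q$.

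**Lemma 2.** *Every DoF tuple achievable under $\pi$ is admissible for $\pi$.*

Lemma 2 is the acyclic-subset bound of [2], applied after the passed messages are cancelled. Both lemmas are proved in Appendix B.

## III. What Can One Decoding Order Do?

Let $s\ge2$. Let $\mathcal P\subset\mathbb Z^s$ be a finite set of points with first coordinate $1$ and all coordinates at most $M$ in absolute value. Let $\mathcal B$ be a digraph, whose vertices we call *types*. Each type $\tau$ carries a nonempty set $T_\tau\subseteq\mathcal P$.

**Definition 3 (Lift).** For positive integers $N$ and $n$, the *lift* of $\mathcal B$ has users $(\tau,x,t)$, where $\tau$ is a type, $x\in[N]^s$ and $t\in[n]$. We call $x$ the *site* and $(x,t)$ the *location* of the user. There is an arc from $(\tau,x,t)$ to $(\tau',x',t')$ in each of the following cases:

- (A1) $\langle a,x'-x\rangle>0$ for every $a\in T_\tau$;
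- (A2) $x=x'$ and $t<t'$;
- (A3) $(x,t)=(x',t')$ and $(\tau,\tau')$ is an arc of $\mathcal B$.

For $a\in\mathcal P$, let $\mathcal B_a$ be the sub-digraph induced by the types with $a\in T_\tau$.

**Lemma 3.** *Any single-round scheme for $\mathcal B_a$ can be run at all locations of the lift at once, in one round. If $\mathcal B$ has no arcs, the users with $a\in T_\tau$ form an acyclic set.*

*Proof.* Activate only the users with $a\in T_\tau$. Decode the locations in lexicographic order of $(\langle a,x\rangle,t)$, breaking ties arbitrarily. Every (A1) or (A2) arc leaving an active user leads to a later location, so its interference is cancelled. Only the copies of $\mathcal B_a$ remain. ∎

The next theorem is an approximate converse. Call a set of types, or of users, *concurrent* if their sets $\operatorname{conv}T_\tau$ have a common point. Given an order $\pi$ and a vector $f$, define

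$$w(G)=\max\{f(Q):Q\subseteq G\text{ is a backward clique}\}.$$

One may think of $w(G)$ as the length of a slot serving $G$.

**Theorem 1.** *For every integer $L\ge4$, there are $N$ and $n$ with*

$$\ln(N^sn)\le Cs^8\ln(sM)\ln(sML)$$

*such that the following holds for every order $\pi$ of the lift and every admissible $f$. At each location, the users with $f_v\ge1/L$ can be partitioned into groups so that:*

1. *the sum of $w(G)$ over the groups at a location, averaged over all locations, is at most $1+1/L$;*
2. *at all but a fraction $L^{-2}$ of the locations, every group is concurrent.*

*If every non-concurrent set of types contains a non-concurrent pair, one can take $\ln(N^sn)\le Cs^5\ln(sML)$. The constant $C$ is absolute.*

*Proof.* See Appendix C. ∎

**Remark 1.** The number of locations does not depend on the number of types. When $s$ is small, the lift can therefore have a negligible effect on $\ln K$. This is why the constants in the next section are exact. ◊

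## IV. Orthogonal Access with a Limited Number of Rounds

### A. The Worst-Case Tradeoff

**Theorem 2 (Few Rounds).** *Fix $d\in(0,1)$. If $K\to\infty$ and $1\le r=o(\ln K)$, then*

$$\Phi_r(K,d)=(1+o(1))\,\max\Big\{1,\frac r2\Big\}\,\frac{\ln\frac1{1-d}}{\ln K}.$$

For $0<\alpha<d$, let $g_j=d(1-d)^j$, $j\ge0$, be the geometric distribution. Put $Q_j=\min\{\alpha,\zeta g_j\}$, where $\zeta>1$ is the unique number with $\sum_jQ_j=1$. Define

$$E(d,\alpha)=\sum_{j\ge0}Q_j\ln\frac{Q_j}{g_j}.$$

This function is positive and continuous on $0<\alpha<d<1$.

**Theorem 3 (Logarithmically Many Rounds).** *Fix $0<\alpha<d<1$. As $K\to\infty$, the least $r$ with $\Phi_r(K,d)\ge\alpha$ is*

$$(1+o(1))\frac{\ln K}{E(d,\alpha)}.$$

*Proof of Theorems 2 and 3.* See Appendix G. ∎

Both theorems are achieved by scheduling acyclic sets, and both converses hold for arbitrary codes. In the worst case, a second round gives no first-order gain over one.

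**Example 1.** If $\alpha\ge d/(1+d)$, then $E(d,\alpha)=\alpha\ln\frac\alpha d+(1-\alpha)\ln\frac{1-\alpha}{1-d}$. Consider the networks in which orthogonal access gives every user $0.99$ DoF. A single round guarantees only about $4.6/\ln K$ DoF. Guaranteeing $1/2$ DoF takes about $0.62\ln K$ rounds. ◊

**Remark 2.** The clique number of a digraph [4] is the minimum, over all orders, of the size of the largest backward clique. Our converse uses only admissibility. It therefore gives digraphs with $\chi_{A,f}\le1/d$ and clique number $(1-o(1))\ln K/\ln\frac1{1-d}$. This matches the covering upper bound on $\chi_A$. For undirected graphs, by contrast, the clique number never exceeds the fractional chromatic number. ◊

### B. Reduction to a Scheduling Game

**Definition 4.** Fix $d'\in(0,1)$. An *$r$-round plan* is a finite set of slots. Each slot has a round in $[r]$, a nonnegative length and a label, and labels may repeat. Each label is *on* independently with probability $d'$. The *payoff* is the sum, over the rounds, of the largest length of a slot whose label is on (zero if there is none).

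A number $\alpha$ is an *$(r,\theta)$-ceiling* if, for every $r$-round plan, the payoff is at most $\alpha$ times the total length with probability at least $e^{-\theta}$.

**Lemma 4.**

*(a) Let $k=\lfloor\theta/\ln\frac1{1-d'}\rfloor\ge1$. Then $1/(k+1)$ is a $(1,\theta)$-ceiling, and $r/(2k)$ is an $(r,\theta)$-ceiling for $r\ge2$.*

*(b) For fixed $\alpha\in(0,d')$ and $\delta>0$, the number $\alpha+\delta$ is an $(r,\theta)$-ceiling for some $\theta=rE(d',\alpha)+O(r^{3/4})$.*

*Proof.* See Appendix D. ∎

The next lemma realizes the game by convex sets in low dimension.

**Lemma 5.** *Fix $0<d<d'<1$. Let $\theta$ be large, let $r\le\theta^2$, and let $\alpha$ be an $(r,\theta)$-ceiling for $d'$. There are a dimension $s\le(\ln\theta)^7$, a set $\mathcal P\subset\{1\}\times\{0,1\}^{s-1}$, and a family $\mathcal F$ of at most $\theta^8e^\theta$ subsets of $\mathcal P$, each of size at least $d|\mathcal P|$, with the following property.*

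*Suppose that slots $\sigma$ are given rounds in $[r]$, points $q_\sigma\in\operatorname{conv}\mathcal P$, and positive integer lengths $\ell_\sigma$ with sum at most $\theta^6$. Then some $T\in\mathcal F$ satisfies*

$$\sum_{\rho=1}^r\max\{\ell_\sigma:\sigma\text{ is in round }\rho,\ q_\sigma\in\operatorname{conv}T\}\le\alpha\sum_\sigma\ell_\sigma. \tag{2}$$

*Proof.* See Appendix E. ∎

For $r=1$ this is a lower bound on weak $\varepsilon$-nets. Matoušek [6] showed that such nets can be much larger than the dimension. Here we need sets of any fixed measure below one, and a sharp count of the sets.

**Lemma 6.** *Under the assumptions of Lemma 5, there is a topology with at most $e^{(1+o(1))\theta}$ users, $d_{\rm OA}\ge d$ and $d_r\le\alpha+6\theta^{-3}$.*

*Proof.* See Appendix F. ∎

## V. The Gain of Multiple-Round Message Passing

### A. How Large Can the Gain Be?

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all large $K$,*

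$$\frac{\ln^2K}{(\ln\ln K)^C}\le\Psi_1(K)\le(1+\ln K)^2, \tag{3}$$

$$c\,\frac{\ln K}{\ln 2r}\le\Psi_r(K)\le C\,\frac{\ln K}{\ln 2r}. \tag{4}$$

*The lower bound in (4) holds for all $r\ge1$, and the upper bound for $\ln^3K\le r\le K$.*

*Proof.* See Appendix J. ∎

By (4), guaranteeing a fraction $\eta$ of $d_{\rm sym}$ on every topology takes at least $K^{c\eta}/2$ rounds. This differs from Theorem 3 because alignment can serve users at many different rates within one round. A user may then collect most of its DoF from rare rounds in which its rate is high. In our examples, $d_{\rm sym}$ tends to zero as $K$ grows.

### B. Topologies with Many Rate Scales

We regard an undirected graph as a topology with arcs in both directions. Its cliques are backward cliques for every order.

**Lemma 7.** *For every $J\ge1$ there is an undirected graph $\Gamma_J$ on $(2^{J+1}-2)5^J$ vertices with two properties. One round achieves sum DoF $J5^J$ by linear precoding and zero-forcing. Every vertex set with clique number $\omega$ has at most $7\cdot5^J\omega$ vertices.*

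*Proof.* See Appendix H. ∎

The users of $\Gamma_J$ receive very unequal rates. We let each user play every role in $\Gamma_J$, and use Theorem 1 to prevent it from combining roles under one order.

**Lemma 8.** *For every $J\ge1$ there are a topology $\mathcal D_J$ with $e^{O(J)}$ users and a number $1\le\kappa\le e^{O(J)}$ such that:*

*(a) time sharing among zero-forcing rounds achieves symmetric DoF $J/(4\kappa)$;*

*(b) if a set $U$ of users has an order in which its backward cliques have size at most $\omega$, then $U$ contains at most a fraction $8\omega/\kappa$ of the users.*

*Proof.* See Appendix I. ∎

**Remark 3.** The graph $\Gamma_J$ is built from the bidirected pentagon, on which one round achieves DoF $1/2$. This exceeds the linear optimum $2/5$ stated in [1, Theorem 8] for its dicycle-vertex incidence matrix. The proof there applies inclusion–exclusion to dimensions of subspaces, which is not valid in general. We verify the scheme directly in Appendix H. ◊

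## VI. Conclusion

The number of decoding orders limits TIM-MP even when arbitrary codes are allowed. For topologies with a fixed orthogonal-access DoF, we found the worst-case tradeoff with its leading constant, both for few rounds and for a fixed target DoF. Relative to the optimum, one order can lose a factor $(\ln K)^{2-o(1)}$, and a fixed fraction can require polynomially many orders. It remains open to remove the $\ln\ln K$ factors in (3), and to determine $\Psi_r(K)$ for $1<r<\ln^3K$.

## Appendix

### A. Standard Tools

- **Helly's theorem.** If finitely many convex sets in an $(s-1)$-dimensional affine space have no common point, then some $s$ or fewer of them have none.
- **Gordan's alternative.** Given finitely many vectors $b_i$ and a subspace $Y$, either some $z\in Y$ has $\langle b_i,z\rangle>0$ for all $i$, or a nonnegative combination of the $b_i$, with coefficients not all zero, is orthogonal to $Y$.
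- **Harris's inequality [7].** For decreasing events determined by independent bits, the probability of the intersection is at least the product of the probabilities.
- **Chernoff's bound.** A sum of independent variables in $[0,b]$ with mean $\mu$ is below $(1-\varepsilon)\mu$ with probability at most $e^{-\varepsilon^2\mu/(2b)}$.

### B. Proofs of Lemmas 1 and 2

For Lemma 1, run the $j$-th code in a slot of relative length $\ell_j$, with only the users of $S_j$ transmitting. Their receivers simulate the messages and signals of the silent users. Decode $S_1,S_2,\dots$ in turn, each in the order inherited from its own code. The sets are disjoint, so this defines one order.

For Lemma 2, list a backward clique as $v_1,\dots,v_h$, from the last decoded to the first decoded. Take all channel coefficients equal to $1$. Give receiver $v_b$ every message except those of $v_1,\dots,v_b$. This includes everything passed to it. After cancellation it observes a signal distributed as $S_b=X_{v_1}+\dots+X_{v_b}+Z$. For block length $n$, Fano's inequality gives

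$$nR_{v_b}\le h(S_b^n)-h(S_{b-1}^n)+o(n),$$

where $h(\cdot)$ is differential entropy. The sum over $b$ telescopes and is at most $n\log(1+K^2P)+o(n)$. ∎

### C. Proof of Theorem 1

Call a user *heavy* if $f_v\ge1/L$. Put

$$Z=(s^2M)^{s^2},\qquad F=(2Z+1)^{s^2}L^s,\qquad n=2FL^3(L+1).$$

Let $s'=2$ if the additional assumption on pairs holds, and $s'=s$ otherwise. We choose $N$ in Step 5.

**Step 1: the groups.** Fix a site, and list its heavy users in decoding order. Cut the list into consecutive blocks, closing a block as soon as it contains $L(L+1)$ different values of $t$. Let $R$ be the number of blocks; we may assume $R\ge1$. The groups are the nonempty sets $G_{t,b}$ of users in block $b$ with last coordinate $t$.

Consider the groups with a given value of $t+b$, and pick a backward clique in each. A user with smaller $t$ lies in a later block, and by (A2) it interferes with the users with larger $t$. Hence the union of these cliques is a backward clique. Summing over the values of $t+b$ gives

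$$\sum_{t,b}w(G_{t,b})\le n+R-1.$$

There are at least $(R-1)L(L+1)$ groups, each with $w\ge1/L$. Thus $(R-1)(L+1)\le n+R-1$, that is, $R-1\le n/L$. This proves the first assertion.

**Step 2: certificates.** Call a location $y$ *bad* if it has a non-concurrent group, and choose one such group. By Helly's theorem, or by the assumption on pairs, it contains non-concurrent users $v_1(y),\dots,v_{s'}(y)$, with repetitions allowed. Let $T_1,\dots,T_{s'}$ be their point sets.

We claim that there are $z_1,\dots,z_{s'}\in\mathbb Z^s$, with entries at most $Z$ in absolute value, such that

$$\sum_jz_j=0,\qquad\langle a,z_j\rangle\ge1\quad\text{for all }j\text{ and }a\in T_j. \tag{5}$$

Suppose that (5) has no real solution. By Gordan's alternative, there are $\mu_{j,a}\ge0$, not all zero, such that $\sum_{a\in T_j}\mu_{j,a}a$ does not depend on $j$. The first coordinate shows that $\sum_a\mu_{j,a}$ is the same positive number for all $j$. Dividing by it gives a common point of the convex hulls, a contradiction.

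So (5) is feasible. It has at most $s^2$ unknowns and integer coefficients bounded by $M$. By Cramer's rule, some solution consists of ratios of determinants of order at most $s^2$, with a common denominator. Multiplying by the absolute value of the denominator proves the claim. Call the resulting tuple $(z_j)$ the *certificate* of $y$.

**Step 3: classes of bad locations.** Fix a certificate and define

$$\mathcal C_j=\{u\in\mathbb Z^s:\langle a,u\rangle>0\text{ for every }a\in\mathcal P\text{ with }\langle a,z_j\rangle>0\}.$$

This set contains $z_j$, excludes $0$, and is closed under addition.

For bad locations $y=(x,t)$ and $y'=(x',t')$ with this certificate, write $y\lhd_jy'$ if $x'-x\in\mathcal C_j$ and $v_j(y')$ is decoded before $v_j(y)$. This is a strict partial order. By (5) and (A1), the users $v_j(\cdot)$ along a chain form a backward clique. They are heavy, so a chain has at most $L$ elements.

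As in [5], record for each $j$ the length of the longest $\lhd_j$-chain ending at $y$. The certificate and these lengths divide the bad locations into at most $F$ classes. No two locations of a class are comparable. Therefore, within a class,

$$x'-x\in\mathcal C_j\quad\Longrightarrow\quad v_j(y)\prec_\pi v_j(y'). \tag{6}$$

**Step 4: an acyclic set of sites.** Fix a class. Let $X$ be the set of sites that have more than $L(L+1)$ locations in it. For $x\in X$, the groups chosen at these locations cannot all lie in one block. So the class has locations $y^-(x)$ and $y^+(x)$ at site $x$ such that the whole group chosen at $y^-(x)$ is decoded before the group chosen at $y^+(x)$.

If $x,x'\in X$ and $x'-x\in\mathcal C_j$, then (6) gives

$$v_j(y^+(x))\prec_\pi v_j(y^-(x'))\prec_\pi v_{j'}(y^+(x'))\qquad\text{for every }j'.$$

These inequalities chain along a walk. Hence $X$ contains no closed walk with steps in $\bigcup_j\mathcal C_j$.

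**Step 5: such sets are sparse.** We choose $N$ so that

$$|X|\le N^s/(2FL^2). \tag{7}$$

First suppose $s'=2$. Then $z_2=-z_1$, so $X$ has at most one point in each progression $x+\mathbb Zz_1$. At most $sZN^{s-1}$ such progressions meet $[N]^s$. Thus $N=2sZFL^2$ gives (7).

For $s'=s$ in general, put

$$\Lambda=3s^2MZ,\qquad H=\lceil s\ln(2\cdot3^sFL^2)\rceil,\qquad N=\Lambda^H.$$

The partial sums $\bar z_j=z_1+\dots+z_j$ are well defined for $j\in\mathbb Z_s$. For $u\in\mathbb Z_s^H$, let

$$\varphi(u)=\sum_{h=0}^{H-1}\Lambda^h\bar z_{u_h},\qquad\text{so that }\|\varphi(u)\|_\infty\le N.$$

Draw an arc $u\to u'$ if $u'_h=u_h+1$ at the largest index $h$ where they differ. With $j=u'_h$, we then have $\varphi(u')-\varphi(u)=\Lambda^hz_j+e$, where

$$|\langle a,e\rangle|\le\frac{2s^2MZ\Lambda^h}{\Lambda-1}<\Lambda^h\qquad\text{for all }a\in\mathcal P.$$

Hence $\varphi(u')-\varphi(u)\in\mathcal C_j$. By Step 4, the set $\{u:x_0+\varphi(u)\in X\}$ is acyclic for every shift $x_0$.

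An acyclic subset of $\mathbb Z_s^H$ must omit some value of the top coordinate. By induction it has at most $(s-1)^H$ elements. Summing over $x_0\in\{1-N,\dots,2N\}^s$ gives $s^H|X|\le(3N)^s(s-1)^H$. This implies (7).

By (7), each class contains at most a fraction

$$\frac1{2FL^2}+\frac{L(L+1)}n=\frac1{FL^2}$$

of the locations. This proves the second assertion.

Finally, $\ln\Lambda=O(s^2\ln(sM))$, $\ln F=O(s^4\ln(sML))$ and $H=O(s^5\ln(sML))$. These estimates give both size bounds. ∎

### D. Proof of Lemma 4

In each round, sort the lengths as $\ell_{\rho,0}\ge\ell_{\rho,1}\ge\cdots$. Pad the list with slots of length zero and new labels.

**(a)** Any $k$ given labels are all off with probability at least $e^{-\theta}$. For $r=1$, switch off the labels of the $k$ longest slots. Every other slot has at most a fraction $1/(k+1)$ of the total length.

For $r\ge2$ we use the device behind Lovász's $r/2$ bound for covers of $r$-partite hypergraphs; see [9]. There are random variables $U_1,\dots,U_r$, each uniform on $[0,1]$, whose sum is always $r/2$. To obtain them, use pairs $(U,1-U)$. If $r$ is odd, also use one triple $(U,U',\frac32-U-U')$, where $U'=(U+\frac12)\bmod1$.

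Put $k_\rho=\lfloor2kU_\rho/r\rfloor$. Then $\sum_\rho k_\rho\le k$, and $\mathbb P(k_\rho=j)\le r/(2k)$ for all $j$. So some outcome satisfies

$$\sum_\rho\ell_{\rho,k_\rho}\le\frac r{2k}\sum_{\rho,j}\ell_{\rho,j}.$$

Switch off the labels of the $k_\rho$ longest slots in each round $\rho$.

**(b)** Define $g$, $Q$, $\zeta$ and $E$ using $(d',\alpha)$. Choose a constant $h$ such that $Q_j=\zeta g_j$ for $j\ge h$ and $\sum_{j\ge h}Q_j\le\alpha$. Obtain $\hat g$ and $\hat Q$ by moving all mass on $j\ge h$ to $h$. Every atom of $\hat Q$ is at most $\alpha$, and the relative entropy of $\hat Q$ with respect to $\hat g$ is $E$.

Let $I_\rho$ be the first $j<h$ whose slot in round $\rho$ is on, or $h$ if there is none. The payoff is at most $\sum_\rho\ell_{\rho,I_\rho}$.

Call a label *popular* if it occurs more than $\sqrt r$ times among these $rh$ slots. There are at most $h\sqrt r$ popular labels. Condition on all of them being off, an event of probability $e^{-O(\sqrt r)}$.

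Give a new independent label to every slot with a popular label, and to every slot that repeats an earlier label of its round. This can only decrease each $I_\rho$, so $\sum_\rho\ell_{\rho,I_\rho}$ remains an upper bound on the original payoff.

Now each $I_\rho$ has law $\hat g$, and each round shares labels with at most $h\sqrt r$ others. Greedy coloring divides the rounds into $O(\sqrt r)$ classes, within each of which the $I_\rho$ are independent. For a class $S$ of $b$ rounds, let $\mathcal E_S$ be the event

$$\sum_{\rho\in S}\ell_{\rho,I_\rho}\le(\alpha+\delta)\sum_{\rho\in S}\sum_j\ell_{\rho,j}.$$

Under the law $\hat Q^{\otimes b}$, Markov's inequality shows that $\mathcal E_S$ has probability at least $\eta=\delta/(\alpha+\delta)$. Under the same law, $\sum_{\rho\in S}\ln(\hat Q_{I_\rho}/\hat g_{I_\rho})$ is a sum of independent bounded terms with mean $E$. By Chebyshev's inequality, it exceeds $bE+C\sqrt b$ with probability at most $\eta/2$, for a suitable $C=C(d',\alpha,\delta)$. Changing measure,

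$$\mathbb P(\mathcal E_S)\ge\frac\eta2\,e^{-bE-C\sqrt b}.$$

The events $\mathcal E_S$ are decreasing in the on/off bits. The sum of $\sqrt b$ over the classes is $O(r^{3/4})$. By Harris's inequality, all the events hold with probability at least $e^{-rE-O(r^{3/4})}$. ∎

### E. Proof of Lemma 5

**The points.** Let $\Delta=\lceil\ln\theta\rceil$, and choose a prime $p\in[\Delta^3,2\Delta^3]$. For each polynomial of degree at most $\Delta$ over $\mathbb F_p$, take the indicator vector of its graph in $\mathbb F_p^2$. Prefix a coordinate $1$ to these vectors to obtain $\mathcal P$. For large $\theta$, we have $s=p^2+1\le(\ln\theta)^7$ and $|\mathcal P|=p^{\Delta+1}\ge\theta^2$.

In the rest of this proof we ignore the prefixed coordinate. Distinct points then have inner product at most $\Delta$. Each $q\in\operatorname{conv}\mathcal P$ is of one of two kinds.

- *Concentrated:* $\langle q,a\rangle>\Delta$ for some $a\in\mathcal P$. Then $q\in\operatorname{conv}T$ forces $a\in T$. Choose such an $a$ as the *tag* of $q$.
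- *Diffuse:* $\langle q,a\rangle\le\Delta$ for all $a\in\mathcal P$. Then $\|q\|_2^2\le\Delta$ and $\|q\|_1=p$. By Cauchy–Schwarz, the support of $q$ contains at least a fraction $1/\Delta$ of $\mathbb F_p^2$. This support is the tag of $q$.

**A random set.** Switch each $a\in\mathcal P$ on independently with probability $d'$. Independently, draw $\lceil\Delta\ln(2\theta^6)\rceil$ uniform elements of $\mathbb F_p^2$ and call them *blocked*. Let $T$ consist of the points that are on and whose graphs avoid all blocked elements.

Each blocked element excludes a fraction $1/p$ of $\mathcal P$, so together they exclude a fraction $O(1/\Delta)$. Chernoff's bound gives $\mathbb P(|T|<d|\mathcal P|)\le e^{-c\theta^2}$, with $c=c(d,d')$.

**One description.** Describe a system of slots by its rounds, lengths and tags, and fix a description. It has at most $\theta^6$ slots. With probability at least $1/2$, every diffuse tag contains a blocked element. In that case no diffuse $q_\sigma$ lies in $\operatorname{conv}T$.

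Label the concentrated slots by their tags, and the diffuse slots by new labels. This is a plan. Independently of the blocked elements, its payoff is at most $\alpha\sum_\sigma\ell_\sigma$ with probability at least $e^{-\theta}$. Hence, with probability at least $e^{-\theta}/2$, inequality (2) holds for all systems with this description.

**All descriptions.** There are at most $\exp(O(\theta^6p^2))\le e^{\theta^7}$ descriptions. Let $\mathcal F$ consist of $\lfloor\theta^8e^\theta\rfloor$ independent copies of $T$. The probability that some description is missed, or that some member of $\mathcal F$ is too small, is at most

$$e^{\theta^7-\theta^8/3}+\theta^8e^{\theta-c\theta^2}<1.\qquad∎$$

### F. Proof of Lemma 6

We may assume $\alpha\le1$. Let $\mathcal B$ have no arcs and one type for each $T\in\mathcal F$. Lift it using Theorem 1, with $M=1$ and $L=\lceil\theta^3\rceil$. There are $\exp((\ln\theta)^{O(1)})$ locations, and hence at most $e^{(1+o(1))\theta}$ users. Lemma 3, with a uniform $a\in\mathcal P$, gives $d_{\rm OA}\ge d$.

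Take rounds as in (1), and apply Lemma 2 and Theorem 1 to each. At a fraction at least $1-r/L^2\ge1-1/L$ of the locations, the groups of all rounds are concurrent. One of these locations satisfies

$$\sum_\rho\lambda_\rho\sum_Gw_\rho(G)\le\frac{L+1}{L-1}\le1+\frac4L,$$

where the inner sum is over its groups in round $\rho$.

Make each such group $G$ a slot of round $\rho$ with length $\lfloor rL\lambda_\rho w_\rho(G)\rfloor$. Let its point be a common point of the group's convex hulls. Discard the slots of length zero. The total length is at most $r(L+4)\le\theta^6$, so Lemma 5 provides a set $T$.

Let $v$ be the user of type $T$ at this location, and let $m_\rho$ be the $\rho$-th maximum in (2). In round $\rho$, either $f^\rho_v<1/L$, or $v$ belongs to a group $G$ and

$$\lambda_\rho f_v^\rho\le\lambda_\rho w_\rho(G)\le\frac{m_\rho+1}{rL}.$$

Summing over the rounds gives $d_r\le\frac1L+\alpha(1+\frac4L)+\frac1L\le\alpha+\frac6L$. ∎

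### G. Proofs of Theorems 2 and 3

**The scheme.** Suppose $d_{\rm OA}\ge d$. By deleting users at random, we obtain a random acyclic set containing each user with probability exactly $d$. In each round, draw independent copies of this set for slots $j=0,1,\dots$. Serve each user only in the first slot that contains it. By Lemma 1, this needs one order per round. For a fixed user, the indices $I_1,\dots,I_r$ of its slots are independent with law $g$.

**Achievability in Theorem 2.** Fix $\varepsilon>0$ and put $k=\lceil(1+\varepsilon)\ln K/\ln\frac1{1-d}\rceil$. Since $K(1-d)^k<1$, some $k$ acyclic sets cover all users. Hence $d_2\ge d_1\ge1/\chi_A\ge1/k$.

For $r\ge3$, let $h=\lceil2k/r\rceil$, which tends to infinity. Give slot $j$ of each round the length $2\max\{h-j,0\}/(rh(h+1))$. These lengths sum to one. Since $r=o(k)$,

$$\mathbb P\Big(\sum_\rho I_\rho\ge k\Big)\le\binom{k+r-1}{k}(1-d)^k\le K^{-1-\varepsilon+o(1)}.$$

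So, for some outcome, every user has $\sum_\rho I_\rho<k$. Every user then receives DoF at least

$$\frac{2(rh-k)}{rh(h+1)}=(1-o(1))\frac r{2k}.$$

Let $\varepsilon\to0$.

**Converse in Theorem 2.** Apply Lemmas 4(a) and 6 with $\theta=(1-\varepsilon)\ln K$. For large $K$ the topology has at most $K$ users, and

$$d_r\le(1+o(1))\max\Big\{1,\frac r2\Big\}\frac{\ln\frac1{1-d'}}{(1-\varepsilon)\ln K}.$$

Let $\varepsilon\to0$ and $d'\downarrow d$.

**Achievability in Theorem 3.** Put $b_j=\ln(\zeta g_j/Q_j)\ge0$ and $B=\sum_jb_j$. Only finitely many $b_j$ are positive, including $b_0$, and for these $Q_j=\alpha$. Therefore

$$E(d,\alpha)=\ln\zeta-\alpha B,\qquad\sum_jg_je^{-b_j}=\frac1\zeta.$$

Give slot $j$ of each round the length $b_j/(rB)$. A user receives DoF below $\alpha$ with probability

$$\mathbb P\Big(\sum_\rho b_{I_\rho}<r\alpha B\Big)\le e^{r\alpha B}\zeta^{-r}=e^{-rE(d,\alpha)}.$$

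By the union bound, every $r>\ln K/E(d,\alpha)$ suffices.

**Converse in Theorem 3.** Fix $\varepsilon\in(0,1)$ and let $r=\lfloor(1-\varepsilon)\ln K/E(d,\alpha)\rfloor$. By continuity, choose $d'>d$ and $\alpha'<\alpha$ with $E(d',\alpha')\le(1+\varepsilon)E(d,\alpha)$. By Lemma 4(b), $(\alpha+\alpha')/2$ is an $(r,\theta)$-ceiling for some $\theta=\Theta(r)$ with $\theta\le(1-\varepsilon^2+o(1))\ln K$. For large $K$, Lemma 6 gives a topology with at most $K$ users, $d_{\rm OA}\ge d$ and $d_r<\alpha$. ∎

### H. Proof of Lemma 7

**The pentagon.** Decode the vertices $0,1,2,3,4$ in this order. Their undecoded neighbors are $\{1,4\}$, $\{2\}$, $\{3\}$, $\{4\}$ and $\emptyset$, respectively. Over two channel uses, assign the precoders

$$\mathbf v_1=\mathbf v_4=(1,0),\qquad\mathbf v_0=\mathbf v_2=(0,1),\qquad\mathbf v_3=(1,1).$$

At each receiver, the remaining interference lies on a line that does not contain the desired precoder. A linear filter therefore nulls every undecoded neighbor and keeps the desired signal.

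**Its powers.** We use lexicographic products, as is done for index coding in [10]. Let $\Pi_b$ be the graph on $\mathbb Z_5^b$ in which two words are adjacent if they differ by $\pm1$ in their first differing coordinate. Decode lexicographically, using tensor products of the precoders and of the filters. An undecoded neighbor is nulled in the first differing coordinate. So one round achieves DoF $2^{-b}$ on $\Pi_b$.

Let $\gamma=\log_2(5/2)>1$. We claim that a subset of $\Pi_b$ with clique number $\omega$ has at most $2^b\omega^\gamma$ vertices. This is clear for $b=0$.

For the inductive step, split the subset by first coordinate into five parts with clique numbers $\omega_i$. Then $\omega_i+\omega_{i+1}\le\omega$. The vertices of the polytope $\{x\in\mathbb R_+^{\mathbb Z_5}:x_i+x_{i+1}\le1\}$ are the indicators of independent sets and the all-$\frac12$ vector. By convexity,

$$\sum_i\omega_i^\gamma\le\max\{2,\,5\cdot2^{-\gamma}\}\,\omega^\gamma=2\omega^\gamma.$$

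This proves the claim. Equivalently, the subset contains at most a fraction $(\omega/2^b)^\gamma$ of $\Pi_b$.

**The graph.** Let $\Gamma_J$ be the disjoint union of $2^b5^{J-b}$ copies of $\Pi_b$, for $b=1,\dots,J$. Level $b$ has $2^b5^J$ vertices and contributes $5^J$ to the sum DoF. A set with clique number $\omega$ has size at most

$$5^J\sum_{b=1}^J2^b\min\{1,(\omega/2^b)^\gamma\}.$$

The terms with $2^b\le\omega$ sum to at most $2\omega$. The others form a geometric series with first term below $\omega$ and ratio $4/5$, so they sum to at most $5\omega$. ∎

### I. Proof of Lemma 8

**Construction.** Let $m$ be the number of vertices of $\Gamma_J$, and identify them with $\mathbb Z_m$. Put $\kappa=m^7/5^J$. There are $m^7$ types $\tau=(u,i,j)\in[m]\times[m^3]^2$, with

$$T_\tau=\{(1,\,h,\,i+hu,\,j+hu^2):0\le h<m\}.$$

Let $\mathcal P$ be the union of these sets. Then $|\mathcal P|\le4m^7$, and we may take $s=4$ and $M=2m^3$.

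The convex hulls are segments in a three-dimensional space, with directions $(1,u,u^2)$. Such directions are a standard way to avoid short cycles [11]. Two segments with the same $u$ are disjoint, and any two segments have at most one common point. Any three distinct directions are linearly independent, so three segments cannot form a triangle. Thus pairwise intersecting segments are concurrent, and the assumption on pairs in Theorem 1 holds.

At the point with parameter $h$, give $\tau$ the *role* $u+h\in\mathbb Z_m$. Each type takes each role once, and the types through a point have distinct roles there. In $\mathcal B$, join two types in both directions, unless their sets $T_\tau$ share a point at which their roles are non-adjacent in $\Gamma_J$. Each $\mathcal B_a$ is then isomorphic to an induced subgraph of $\Gamma_J$.

Let $\mathcal D_J$ be the lift given by Theorem 1 with $L=m^7$. It has $m^{O(1)}=e^{O(J)}$ users.

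**(a)** For each $a\in\mathcal P$, run the scheme of Lemma 7 on $\mathcal B_a$ at all locations, using Lemma 3. Give these rounds equal lengths. Each user collects the DoF of all roles, and so receives $J5^J/|\mathcal P|\ge J/(4\kappa)$.

**(b)** Let $G$ be a concurrent set of types with common point $q$. If the second coordinate of $q$ is an integer, then $q\in T_\tau$ for all $\tau\in G$. In that case $G$ induces a copy of an induced subgraph of $\Gamma_J$. Otherwise the sets $T_\tau$, $\tau\in G$, are pairwise disjoint and $G$ is a clique. In both cases, $G$ contains a clique of size at least $|G|/(7\cdot5^J)$.

The assertion is trivial if $U$ is empty or $\omega>L$. Otherwise, extend the order to all users. Let $f$ equal $1/\omega$ on $U$ and $0$ elsewhere. This vector is admissible, so Theorem 1 partitions $U$ into groups. A concurrent group has $|G|\le7\cdot5^J\omega\,w(G)$. Hence the fraction of users in $U$ is at most

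$$\frac1{L^2}+\Big(1+\frac1L\Big)\frac{7\omega}\kappa\le\frac{8\omega}\kappa.\qquad∎$$

### J. Proof of Theorem 4

**Lower bound in (4).** Choose $J=\Theta(\ln K)$ so that $\mathcal D_J$ has at most $K$ users. Put $A=8/\kappa$, and take rounds as in (1). By Lemmas 2 and 8(b), in each round the fraction of users with $f^\rho_v\ge y$ is at most $A/y$.

We add these weak-type bounds by truncation, as in [12]. At least half of the users have $f^\rho_v<2rA$ in every round. Averaging $\sum_\rho\lambda_\rho\min\{f_v^\rho,2rA\}$ over the users therefore gives

$$\frac{d_r}2\le\int_0^{2rA}\min\{1,A/y\}\,dy=A(1+\ln2r).$$

Together with Lemma 8(a), this yields $d_{\rm sym}/d_r\ge J/(64(1+\ln2r))$.

**Lower bound in (3).** For a large integer $k$, apply Lemmas 4(a) and 5 with

$$d=\tfrac12,\qquad d'=\tfrac34,\qquad r=1,\qquad\theta=k\ln4,\qquad\alpha=\tfrac1{k+1}.$$

This gives a family $\mathcal F$ of $e^{O(k)}$ sets, each containing at least half of $\mathcal P$. Taking unit lengths in (2) shows that no $k$ points meet all the hulls $\operatorname{conv}T$, $T\in\mathcal F$.

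Form a base digraph $\mathcal B$ with types $(u,T)$, where $u$ is a user of $\mathcal D_J$ and $T\in\mathcal F$. The type $(u,T)$ carries the set $T$. Draw an arc $(u,T)\to(u',T')$ whenever $u\to u'$ in $\mathcal D_J$. Let $\mathcal D$ be the lift given by Theorem 1, with $M=1$ and $L=\lceil k\kappa\rceil$.

Each $\mathcal B_a$ is obtained from $\mathcal D_J$ by replacing every user with mutually non-interfering copies. A zero-forcing round for $\mathcal D_J$ extends to it: the copies share a precoder and a filter, and are decoded consecutively. Time sharing over $a\in\mathcal P$ and over the rounds of Lemma 8(a) gives

$$d_{\rm sym}(\mathcal D)\ge\frac J{8\kappa}.$$

We claim that $y=d_1(\mathcal D)$ is at most $16/(k\kappa)$. This is clear if $y<1/L$. Otherwise, apply Theorem 1 to the constant vector $y$, which is admissible for some order. At some location, all users are partitioned into concurrent groups with $\sum_Gw(G)\le2$.

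Let $U_G$ be the set of users $u$ of $\mathcal D_J$ such that some type $(u,T)$ occurs in $G$. Choose a common point for each group. For fixed $u$, the points of the groups with $u\in U_G$ meet every hull $\operatorname{conv}T$. So each $u$ lies in more than $k$ of the sets $U_G$.

Choosing one representative in $G$ for each $u\in U_G$ gives an order of $U_G$. Its backward cliques have size at most $w(G)/y$. By Lemma 8(b),

$$k<\sum_G\frac{|U_G|}{|\mathcal V(\mathcal D_J)|}\le\sum_G\frac{8w(G)}{y\kappa}\le\frac{16}{y\kappa}.$$

This proves the claim, and hence $d_{\rm sym}/d_1\ge Jk/128$.

Since $s\le(\ln\theta)^7$, the logarithm of the number of users is $O(k+(\ln k)^{57}(J+\ln k))$. Take $J=\lfloor k/(\ln k)^{57}\rfloor$ and $k=\lfloor c\ln K\rfloor$ with $c$ small. Then there are at most $K$ users, and the lower bound in (3) follows.

**Upper bound in (3).** Write $d=d_{\rm sym}\ge1/K$. By (1), there is a random single-round DoF tuple $f\in[0,1]^K$ with $\mathbb Ef_v\ge d$ for all $v$. After lowering some rates, we may assume $\mathbb Ef_v=d$.

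We use greedy covering, as in [8]. Let $U$ be the set of users not yet served. Some value of $f$ has $f(U)\ge d|U|$. Sort its entries on $U$ as $f_{(1)}\ge f_{(2)}\ge\cdots$. Comparison with the harmonic series gives an index $j$ with

$$jf_{(j)}\ge\frac{d|U|}{1+\ln K}.$$

Serve these $j$ users in a slot of length $1/f_{(j)}$, remove them from $U$, and repeat.

Every user receives at least one unit. The ratios $j/|U|$ sum to at most $1+\ln K$, so the total length is at most $(1+\ln K)^2/d$. After normalizing the lengths, Lemma 1 gives $d_1\ge d/(1+\ln K)^2$.

**Upper bound in (4).** Keep $f$ and $d$, and put $\beta=r^{1/3}$. Cover $[d/2,1]$ by $W=O(\ln K/\ln r)$ consecutive windows $[y,\beta y)$, the first with $y=d/2$.

Construct a random round as follows. Choose a window uniformly. Draw $h=\max\{1,\lfloor y/(2d)\rfloor\}$ independent copies of $f$, and give each a slot of length $1/h$. Serve each user in the first slot in which its entry lies in the window, if there is one. By Lemma 1 this is one round.

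Since $h\ge y/(4d)$, no user receives more than $\beta y/h\le4\beta d$ in this round. A given entry lies in the window with probability at most $d/y$. So a user is still unserved on reaching any slot with probability at least $1-(h-1)d/y\ge1/2$. Entries below $d/2$ contribute at most $d/2$ to $\mathbb Ef_v$. Thus each user's expected DoF in the round is at least $d/(4W)$.

Take $r$ independent rounds of this kind, with equal lengths. By Chernoff's bound, a given user receives less than $d/(8W)$ with probability at most $\exp(-r/(128\beta W))$. For $r\ge\ln^3K$, we have $r/\beta\ge\ln^2K$ and $W=o(\ln K)$, so this probability is below $1/K$. Hence $d_r\ge d/(8W)$. ∎
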